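\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{bound}{Bound}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}

\newcommand{\p}{{\rm P}}
\newcommand{\e}{{\rm E}}
\def\cU{{\cal U}}
\def\cV{{\cal V}}
\def\cX{{\cal X}}
\def\cY{{\cal Y}}

\title{The cardinality bounds for Marton's sum-rate without superposition are tight beyond binary inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum of $I(U;Y_1)+I(V;Y_2)-I(U;V)$ on a broadcast channel is attained with $|\cU|\le\min(|\cX|,|\cY_1|)$ and $|\cV|\le\min(|\cX|,|\cY_2|)$. For binary inputs, the inequality of Jog and Nair and its later extension show that one of the two auxiliaries can even be taken constant. We prove that binary inputs are the only exception. For every $|\cX|\ge3$ and all output alphabet sizes, there is a nonempty open set of channels on which every maximizer needs both auxiliaries at their full size. In particular the bound $|\cU|+|\cV|\le|\cX|+1$, which is available in the presence of a superposition variable, fails without it for every $|\cX|\ge3$.
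\end{abstract}

\section{Introduction}

In a discrete memoryless broadcast channel \cite{cov72}, an input $X$ reaches two receivers $Y_1,Y_2$ through transition matrices $q_1(y|x)$ and $q_2(y|x)$, and each receiver wants its own message. Marton's binning scheme gives the following rates.

\begin{bound}\label{bd:inner}\cite{mar79}
Whenever $(U,V)\to X\to(Y_1,Y_2)$ is a Markov chain, one can achieve all nonnegative rates with
\begin{align*}
R_1&\le I(U;Y_1),\qquad R_2\le I(V;Y_2),\\
R_1+R_2&\le F:=I(U;Y_1)+I(V;Y_2)-I(U;V).
\end{align*}
\end{bound}

Let $T(p)$ be the maximum of $F$ subject to $X\sim p$, and let $M=\max_pT(p)$ be the largest sum-rate in Bound \ref{bd:inner}. The function $T$ also determines the sum-rate of Marton's full bound. That bound has a superposition variable $W$, and its sum-rate is the maximum over $p(w,x)$ of
\[
\min\{I(W;Y_1),I(W;Y_2)\}+\sum_wp(w)\,T(p(\cdot|w)).
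\]
Evaluating $T$ or $M$ requires bounds on the alphabets of $U$ and $V$.

\begin{bound}\label{bd:card}
$T(p)$ is attained with $|\cU|,|\cV|\le|\cX|$ and $X=f(U,V)$. Further, $M$ is attained with
\[
|\cU|\le\min(|\cX|,|\cY_1|),\qquad|\cV|\le\min(|\cX|,|\cY_2|).
\]
\end{bound}

The first statement is due to Gohari and Anantharam \cite{goa09}, and a simplified proof is in \cite{jn09}. The second is the version without $W$ of a bound of Gohari, El Gamal and Anantharam \cite[Theorem 2]{gea}. Taken alone, the bound on either auxiliary is trivially tight, since one receiver may be noiseless and the other useless. The question is whether both auxiliaries ever need to be this large at once.

For binary inputs they do not. Jog and Nair \cite{jn09} proved that
\begin{equation}\label{eq:jn}
I(U;Y_1)+I(V;Y_2)-I(U;V)\le\max\{I(X;Y_1),I(X;Y_2)\}
\end{equation}
on the binary skew-symmetric channel. This had been conjectured in \cite{naw08}, and was known for independent $U,V$ \cite{hap79}. Their proof uses Bound \ref{bd:card} to reduce to the maps $X=U\wedge V$ and $X=U\oplus V$, and then disposes of both. Inequality \eqref{eq:jn} was extended to all binary input channels in \cite{gjnw}. It says exactly that, when $|\cX|=2$, the value $T(p)$ is attained with
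\begin{equation}\label{eq:sum}
|\cU|+|\cV|\le|\cX|+1.
\end{equation}

Inequality \eqref{eq:jn} itself fails on the ternary Blackwell channel, and the problem of finding its correct extension to larger alphabets is raised in \cite{gjnw,gea,gna}. The papers \cite{gea,gna} exclude generalized XOR and AND maps. The form \eqref{eq:sum} is a natural candidate for the extension. Indeed, Anantharam, Gohari and Nair \cite{agn} proved for every $|\cX|$ that
\begin{equation}\label{eq:dual}
F-\lambda H(Y_1)-(1-\lambda)H(Y_2)+\e\,c(X),\qquad0\le\lambda\le1,\quad c:\cX\to\mathbb R,
\end{equation}
has a maximizer satisfying \eqref{eq:sum}. These are the functionals that arise when $W$ is present. The recent ternary counterexamples to the Markovity conjecture \cite{lh26}, and the ternary base channel used to show that Marton's full bound is not always tight \cite{hll26}, rely on this theorem and have binary one-letter auxiliaries. We know of no earlier channel on which $T$ or $M$ needs more than \eqref{eq:sum} allows.

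We show that for $|\cX|\ge3$ not a single letter can be saved in Bound \ref{bd:card}. Say that a channel \emph{requires} $(a,b)$ if every $(U,V,X)$ attaining $M$ has both $|\cU|\ge a$ and $|\cV|\ge b$.

\begin{theorem}\label{th:main}
Let $n\ge3$ and $k,l\ge1$. Among the channels with $|\cX|=n$, $|\cY_1|=k$ and $|\cY_2|=l$, those that require $(\min(n,k),\min(n,l))$ form a nonempty open set.
\end{theorem}

On these channels, removing one letter from either auxiliary lowers the sum-rate of Bound \ref{bd:inner}, however large the other auxiliary is allowed to be.

The main example, which we call the \emph{cyclic channel}, has $n$ inputs, $n$ outputs at each receiver, and a small parameter $\delta>0$. Logarithms are natural, and throughout $L=\log(1/\delta)$. For $n=3$, with $\delta'=(1-L^{-2})\delta$, the channel is
\[
q_1=\begin{pmatrix}1-\delta&\delta&0\\0&1-\delta'&\delta'\\\delta'&0&1-\delta'\end{pmatrix},\qquad
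q_2=\begin{pmatrix}1-\delta'&\delta'&0\\0&1-\delta&\delta\\\delta&0&1-\delta\end{pmatrix}.
\]
The general definition is in Section \ref{sec:cyc}. This channel also shows that the bound for $T(p)$ is tight at every input distribution of full support.

\begin{theorem}\label{th:cyc}
Fix $n\ge3$ and $0<\gamma\le1/n$. On the cyclic channel, if $X\sim p$ with $\min_xp(x)\ge\gamma$ and $\min(|\cU|,|\cV|)\le n-1$, then
\[
F\le T(p)-(\gamma-o(1))\,\delta/L\qquad\text{as }\delta\to0,
\]
uniformly in $p$ and $(U,V)$. For all sufficiently small $\delta$ the channel requires $(n,n)$.
\end{theorem}

For $n=3$, the strategy that beats all smaller ones sends the winner of a game of rock--paper--scissors between $U$ and $V$. On any two letters this is the AND map, which is useless on a binary channel. Three such maps arranged in a cycle turn out to be useful.

The proof is organized as follows.
\begin{enumerate}
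\item We reduce Theorem \ref{th:main} to the alphabet sizes $(n,n,n)$ and $(3,3,2)$.
\item On the cyclic channel we write $F$ as a constant, minus a loss $I(U;V|Y)$ for a nearby output $Y$, plus one small gain for each possible transmission error.
\item We construct auxiliaries that collect all the gains with negligible loss.
\item We show that collecting a positive fraction of every gain with loss $o(\delta)$ forces $n$ different rows and $n$ different columns in the table of $f$.
\item We treat the sizes $(3,3,2)$ by a direct perturbation.
\end{enumerate}
The gap in Theorem \ref{th:cyc} is small compared with the noise. Section \ref{sec:pent} gives a five-letter channel on which removing one letter multiplies $\log|\cX|-M$ by an unbounded factor.

\section{Main}

All alphabets are finite, $n=|\cX|$, and every triple $(U,V,X)$ obeys the Markov condition of Bound \ref{bd:inner}. We view a map $f:\cU\times\cV\to\cX$ as a table with rows $u$ and columns $v$. We need Bound \ref{bd:card} in a form that reduces one auxiliary without enlarging the other, so we include short proofs of the next two facts.

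\begin{fact}\label{fa:red}\cite{goa09,jn09}
Any triple can be replaced, without decreasing $F$ or changing $p(x)$ or $\cU$, by one with $|\cV|\le n$ and $X=f(U,V)$. The same holds with the roles of $U$ and $V$ exchanged.
\end{fact}

\begin{proof}
Write $X=f(U,V,S)$ with $S$ finite-valued and independent of $(U,V)$. Replacing $V$ by $(V,S)$ does not decrease $F$. Now keep $p(u,x|v)$ fixed and vary the weights $p(v)\ge0$ subject to the $n$ linear equations that fix $p(x)$. The expression
\[
F=H(Y_2)-H(U|Y_1)+\sum_vp(v)\big[H(U|V=v)-H(Y_2|V=v)\big]
\]
is convex in these weights. Hence it is maximized at a vertex, where at most $n$ weights are nonzero.
\end{proof}

The reweighting step preserves $X=f(U,V)$, so applying it to $U$ as well gives the first part of Bound \ref{bd:card}.

Next, let $r_y$ be a distribution on $\cU$ for each $y\in\cY_1$, and $s_z$ a distribution on $\cV$ for each $z\in\cY_2$. With $0^0=1$, define:
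\begin{itemize}
\item $\alpha_u(x)=\prod_yr_y(u)^{q_1(y|x)}$ and $\beta_v(x)=\prod_zs_z(v)^{q_2(z|x)}$;
\item $\Phi(r,s)=\sum_{u,v}\max_x\alpha_u(x)\beta_v(x)$;
\item $Z_x=\sum_{(u,v):f(u,v)=x}\alpha_u(x)\beta_v(x)$, for a given table $f$.
\end{itemize}
By the AM--GM inequality, $\sum_u\alpha_u(x)\le1$ and $\sum_v\beta_v(x)\le1$, so $Z_x\le1$. Also $\sum_xZ_x\le\Phi$, with equality when $f$ picks a maximizing $x$ in every cell. We call such an $f$ a \emph{best table}.

\begin{fact}\label{fa:phi}
For fixed alphabets $\cU,\cV$ we have $\max F=\log\max_{r,s}\Phi(r,s)$. Without decreasing $\Phi$, one can reduce $\cU$ to at most $|\cY_1|$ letters keeping $s$ fixed, and $\cV$ to at most $|\cY_2|$ letters keeping $r$ fixed.
\end{fact}

\begin{proof}
We use the variational step of Arimoto and Blahut \cite{ari72,bla72}; compare also the optimality conditions in \cite[Theorem 1]{gea}. We have
\[
F=H(U,V)-H(U|Y_1)-H(V|Y_2)=\max_{r,s}\Big\{H(U,V)+\e\log\big(\alpha_U(X)\beta_V(X)\big)\Big\}.
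\]
For fixed $(r,s)$, the expression in braces is maximized by taking $X$ from a best table and $p(u,v)\propto\max_x\alpha_u(x)\beta_v(x)$. Its value is then $\log\Phi(r,s)$.

For the second statement, discard the letters $u$ at which all $r_y$ vanish, and replace $r_y(u)$ by $t_ur_y(u)$ with $t_u\ge0$. Then $\Phi$ is linear in $t$, and normalization imposes $|\cY_1|$ linear equations. A maximizing vertex has at most $|\cY_1|$ nonzero coordinates. The argument for $\cV$ is the same.
\end{proof}

\begin{observation}\label{ob:open}
By Fact \ref{fa:red}, a channel requires $(a,b)$ exactly when the maxima of $F$ over auxiliary alphabets of sizes $(a-1,n)$ and $(n,b-1)$ are both smaller than the maximum over sizes $(n,n)$. (A condition involving size zero is void.) These maxima are continuous in $(q_1,q_2)$. So the property is open, and any example can be perturbed to one with strictly positive $q_1,q_2$. The property also survives duplicating an input or adding an output of probability zero, since neither changes $\Phi$.
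\end{observation}

\begin{claim}\label{cl:ext}
If a channel with alphabet sizes $(n,k,l)$ requires $(a,b)$, then for each $m\ge1$ some channel with sizes $(n+m,k+m,l)$ requires $(a+m,b)$.
\end{claim}

\begin{proof}
We may assume that the given channel is strictly positive. Let $M$ be its maximum. Add $m$ inputs. The $i$-th one always produces a new letter $y_i$ at receiver 1 and a fixed old letter $z_0$ at receiver 2. Let $w(u,v)$ be the maximum of $\alpha_u(x)\beta_v(x)$ over the old inputs. For the new channel,
\[
\Phi=\sum_{u,v}\max\big\{w(u,v),\,r_{y_1}(u)s_{z_0}(v),\dots,r_{y_m}(u)s_{z_0}(v)\big\}\le\sum_{u,v}w(u,v)+m\le e^M+m.
\]
Equality is attained by taking an old maximizer and placing each $r_{y_i}$ on a new row of its own. Hence at every maximizer $\sum w=e^M$, and at most one of the $m+1$ terms in each cell is nonzero.

Let $\cU_0,\cV_0$ be the rows and columns on which $w$ is not identically zero. The old channel has a maximizer with $p(u,v)\propto w(u,v)$, so $|\cU_0|\ge a$ and $|\cV_0|\ge b$. By strict positivity, $w(u,v)>0$ exactly when $r_y(u)>0$ and $s_z(v)>0$ for all old outputs $y,z$. So in any column $v\in\cV_0$ we have $s_{z_0}(v)>0$ and $w(u,v)>0$ for all $u\in\cU_0$. It follows that $\cU_0$ and the supports of $r_{y_1},\dots,r_{y_m}$ are pairwise disjoint. Thus $|\cU|\ge a+m$.
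\end{proof}

\begin{corollary}\label{co:red}
To prove Theorem \ref{th:main} it suffices to find, for each $n\ge3$, a channel with sizes $(n,n,n)$ that requires $(n,n)$, and one channel with sizes $(3,3,2)$ that requires $(3,2)$.
\end{corollary}

\begin{proof}
Put $a=\min(n,k)$ and $b=\min(n,l)$, and assume $a\ge b$ by symmetry. By Observation \ref{ob:open} we need only one channel that requires $(a,b)$ and has sizes at most $(n,k,l)$.

If $b=1$, let $Y_1=X$ on $a$ letters and let $Y_2$ be constant. Then $M=\log a$ and $F\le\log|\cU|$.

If $a=b=2$, take the Blackwell channel, whose three inputs produce $(Y_1,Y_2)=(0,0),(0,1),(1,1)$. The choice $U=Y_1$, $V=Y_2$ with uniform $X$ gives $F=\log3$, while a constant auxiliary gives at most $\log2$.

If $a\ge3$ and $b=2$, use Claim \ref{cl:ext} to add $a-3$ inputs to the $(3,3,2)$ example. If $b\ge3$, add $a-b$ inputs to the $(b,b,b)$ example.
\end{proof}

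\subsection{Case 1: $|\cX|=|\cY_1|=|\cY_2|=n\ge3$}\label{sec:cyc}

On $\cX=\{0,1,\dots,n-1\}$ consider the directed graph with arcs
\[
0\to1,\qquad1\to j,\qquad j\to0\qquad(2\le j\le n-1).
\]
It consists of $n-2$ directed triangles sharing one arc. Let $E_2=\{(0,1)\}$, let $E_1$ be the set of all other arcs, and put $E=E_1\cup E_2$. Assigning a small crossover probability to each arc defines a channel: the input $x$ is received as $y$ with the probability assigned to the arc $(x,y)$, and otherwise it is received correctly.

Put $\epsilon=L^{-2}$ and $\Delta=\epsilon\delta L=\delta/L$. In the cyclic channel, receiver $Y_i$ has crossover probability $(1-\epsilon)\delta$ on the arcs of $E_i$ and $\delta$ on the others. We also use a reference output $Y$, with transition matrix $q$, that has crossover probability $\delta$ on every arc.

Until the last paragraph of this subsection all input distributions satisfy $\min_xp(x)\ge\gamma$. The constants in $O(\cdot)$ depend only on $n$ and $\gamma$, and $\delta$ is small. Write $\sigma(p)=\sum_{(x,y)\in E}p(x)$.

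\subsubsection{An expansion of $F$}

For an arc $(x,y)\in E_1$ define the \emph{gain}
\[
G_{xy}=\frac1L\sum_up_{UX}(u,x)\log\frac1{p_{UX}(u,y)+\delta}.
\]
For the arc in $E_2$ use the same formula with $V$ in place of $U$. In both cases $G_{xy}\le p(x)$.

\begin{claim}\label{cl:exp}
If $|\cU|,|\cV|\le n$ and $X=f(U,V)$, then
\begin{equation}\label{eq:exp}
F=I(X;Y)-I(U;V|Y)+\Delta\Big(\sum_{(x,y)\in E}G_{xy}+O(1/L)\Big).
\end{equation}
\end{claim}

\begin{proof}
By the chain rule,
\[
I(U;Y)+I(V;Y)-I(U;V)=I(U,V;Y)-I(U;V|Y)=I(X;Y)-I(U;V|Y).
\]
It remains to estimate $I(U;Y_1)-I(U;Y)$ and $I(V;Y_2)-I(V;Y)$. The two are handled identically, so we treat the first.

For $t\in[0,1]$ let $Y^t$ have crossover probability $(1-t\epsilon)\delta$ on $E_1$ and $\delta$ on $E_2$. The support of $(U,Y^t)$ does not depend on $t$. As $t$ grows, each arc $(x,y)\in E_1$ moves probability from $(u,y)$ to $(u,x)$ at rate $\epsilon\delta\,p_{UX}(u,x)$. Differentiating $-H(U|Y^t)$ therefore gives
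\[
\frac{d}{dt}I(U;Y^t)=\epsilon\delta\sum_{(x,y)\in E_1}\ \sum_{u:\,p_{UX}(u,x)>0}p_{UX}(u,x)\log\frac{\p(U=u|Y^t=x)}{\p(U=u|Y^t=y)}.
\]
All crossover probabilities lie in $[\delta/2,\delta]$, and every input is received correctly with probability at least $1/2$. Hence
\begin{gather*}
\tfrac12p_{UX}(u,x)\le\p(U=u|Y^t=x)\le1,\\
\tfrac12p_{UX}(u,x)\big(p_{UX}(u,y)+\delta\big)\le\p(U=u|Y^t=y)\le\tfrac2\gamma\big(p_{UX}(u,y)+\delta\big).
\end{gather*}
Since $-\sum_up_{UX}(u,x)\log p_{UX}(u,x)=O(1)$, the inner sum equals $LG_{xy}+O(1)$, uniformly in $t$. Integrating over $t$ proves the claim.
\end{proof}

\subsubsection{A cycle of AND maps}

\begin{claim}\label{cl:ach}
$T(p)=I(X;Y)+\Delta\big(\sigma(p)+O(L^{-1}\log L)\big)$.
\end{claim}

\begin{proof}
The upper bound follows from Bound \ref{bd:card}, Claim \ref{cl:exp} and $G_{xy}\le p(x)$.

For the lower bound put $\tau=L^{-3}$. For each arc choose $\eta_{xy},\zeta_{xy}$ with
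\begin{equation}\label{eq:prod}
\eta_{xy}\zeta_{xy}=\delta\,p(x)/p(y),
\end{equation}
taking $\zeta_{xy}=\tau$ on $E_1$ and $\eta_{xy}=\tau$ on $E_2$. The other factor is then $O(\delta L^3)$, which is smaller than $\tau$. Let $\cU=\cV=\cX$. For each $y$ define vectors $\phi_y,\psi_y$ on $\cX$ by
\[
\phi_y(y)=\psi_y(y)=1,\qquad\phi_y(x)=\eta_{xy},\quad\psi_y(x)=\zeta_{xy}\quad\text{for }(x,y)\in E,
\]
with all other entries zero. Let $X\sim p$ and
\[
\p(U=u,V=v|X=y)=\begin{cases}0&\text{if }u=v\ne y,\\ \phi_y(u)\psi_y(v)/N_y&\text{otherwise,}\end{cases}
\]
where $N_y=1+O(\tau)$ normalizes.

The common supports of $\phi_y$ and $\psi_y$ are $\{0,1\}$ for $y=1$, $\{1,j\}$ for $y=j\ge2$, and $\{0,2,\dots,n-1\}$ for $y=0$. Any two of these sets share at most one element, so no off-diagonal cell is used by two inputs. The diagonal cell $(y,y)$ is used only by $y$. Thus $X$ is a function of $(U,V)$.

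\emph{The loss.} Given $X=y$, the law of $(U,V)$ is a product measure with a hole at $(x,x)$ for each arc $(x,y)$. Condition \eqref{eq:prod} makes the channel noise fill these holes. To see this, compare
\[
\mu(u,v,y)=\p(U=u,V=v,Y=y)\quad\text{and}\quad\nu(u,v,y)=p(y)q(y|y)\phi_y(u)\psi_y(v)/N_y.
\]
The contribution of $X=y$ to $\mu(\cdot,\cdot,y)$ agrees with $\nu$ outside the holes. By \eqref{eq:prod}, $\nu$ gives the hole $(x,x)$ mass $\delta p(x)(1+O(\tau))$. The contribution of $X=x$ has total mass $\delta p(x)$, and all but a fraction $O(\tau)$ of it lies at $(x,x)$. So $\|\mu-\nu\|_1=O(\delta\tau)$, and this remains true after normalizing $\nu$.

Under the normalized $\nu$, the variables $U,V$ are independent given $Y$. On a fixed alphabet, the entropies of two distributions at small $\ell_1$ distance $d$ differ by $O(d\log(1/d))$. Hence
\[
I(U;V|Y)=O(\delta\tau L)=O(\Delta/L).
\]

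\emph{The gains.} For $(x,y)\in E_1$ we have $p_{UX}(x,x)=p(x)(1-O(\tau))$ and $p_{UX}(x,y)=O(\eta_{xy})=O(\delta L^3)$. So the term $u=x$ contributes $p(x)-O(L^{-1}\log L)$ to $G_{xy}$. The other terms together contribute at least $-\delta/L$. The arc in $E_2$ is treated in the same way, using $V$ and $\zeta_{01}=O(\delta L^3)$. Now apply \eqref{eq:exp}.
\end{proof}

\subsubsection{Small loss determines the table}

Consider a sequence of triples with $\delta\to0$, with fixed alphabets and a fixed table $X=f(U,V)$. Suppose that $p(u,v)$ converges to $p^*(u,v)$ and that
\begin{equation}\label{eq:small}
I(U;V|Y)=o(\delta).
\end{equation}
Let $S_x=\{(u,v):f(u,v)=x,\ p^*(u,v)>0\}$, and let $A_x\subseteq\cU$ and $B_x\subseteq\cV$ be its projections. These sets are nonempty because $p(x)\ge\gamma$.

\begin{claim}\label{cl:rig}
For every $x$, $S_x=A_x\times B_x$. For every arc $(x,y)$:
\begin{enumerate}
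\item[(a)] if $A_x\not\subseteq A_y$, then $f=y$ on $A_y\times B_x$;
\item[(b)] if $B_x\not\subseteq B_y$, then $f=y$ on $A_x\times B_y$.
\end{enumerate}
\end{claim}

\begin{proof}
Let
\[
\mu_y(u,v)=p(u,v)\,q(y|f(u,v)),\qquad\nu_y(u,v)=\p(Y=y)\p(U=u|Y=y)\p(V=v|Y=y).
\]
Relative entropy dominates squared Hellinger distance, so
\[
\sum_{u,v,y}\Big(\sqrt{\mu_y(u,v)}-\sqrt{\nu_y(u,v)}\Big)^2\le I(U;V|Y)=o(\delta).
\]
The matrix with entries $\sqrt{\nu_y(u,v)}$ has rank one, and all entries involved are at most $1$. Therefore, for all $u,u',v,v'$,
\begin{equation}\label{eq:minor}
\sqrt{\mu_y(u,v)\mu_y(u',v')}=\sqrt{\mu_y(u,v')\mu_y(u',v)}+o(\sqrt\delta).
\end{equation}
The matrix $\mu_y$ converges to $p^*\mathbf 1_{S_y}$. By \eqref{eq:minor} this limit has rank one, so its support $S_y$ is a product set.

For (a), take $u\in A_x\setminus A_y$ and $v'\in B_y$, and let $u'\in A_y$ and $v\in B_x$ be arbitrary. Then $(u,v)\in S_x$ and $(u',v')\in S_y$, so $\mu_y(u,v)/\delta$ and $\mu_y(u',v')$ have positive limits. By \eqref{eq:minor}, $\mu_y(u,v')\mu_y(u',v)/\delta$ has a positive limit as well. But $\mu_y(u,v')\to0$, since $u\notin A_y$. Hence $\mu_y(u',v)/\delta\to\infty$. Every cell with $f\ne y$ has $\mu_y\le\delta$, so $f(u',v)=y$. Part (b) follows by exchanging rows and columns.
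\end{proof}

\begin{claim}\label{cl:tab}
Suppose in addition that $A_x\not\subseteq A_y$ for all $(x,y)\in E_1$, and that $B_0\not\subseteq B_1$. Then $|\cU|\ge n$ and $|\cV|\ge n$.
\end{claim}

\begin{proof}
Fix $j\ge2$. Claim \ref{cl:rig} and the hypotheses give
\[
f=j\text{ on }A_j\times B_1,\qquad f=0\text{ on }A_0\times B_j,\qquad f=1\text{ on }A_0\times B_1.
\]
We apply Claim \ref{cl:rig} three more times.
\begin{itemize}
\item In the rows $A_0$, the table equals $1$ on $B_1$ and $0$ on $B_j$. So $B_1\cap B_j=\emptyset$, and (b) gives $f=j$ on $A_1\times B_j$.
\item In the columns $B_j$, it equals $0$ on $A_0$ and $j$ on $A_1$. So $A_0\cap A_1=\emptyset$, and (a) gives $f=1$ on $A_1\times B_0$.
\item In the rows $A_1$, it equals $j$ on $B_j$ and $1$ on $B_0$. So $B_j\cap B_0=\emptyset$, and (b) gives $f=0$ on $A_j\times B_0$.
\end{itemize}
Thus $f$ takes the following constant values on blocks:
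\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
&B_0&B_1&B_j\\\hline
A_0&0&1&0\\
A_1&1&1&j\\
A_j&0&j&j
\end{array}
\end{equation}
The columns $B_1$ show that the sets $A_j$, $j\ge2$, are disjoint from each other and from $A_0\cup A_1$. The columns $B_0$ show that $A_0\cap A_1=\emptyset$. So $\cU$ contains $n$ disjoint nonempty sets. The array \eqref{eq:table} is symmetric, so the same holds for $\cV$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:cyc}}

Suppose the first assertion fails. Then there are $\gamma'\in(0,\gamma)$ and a sequence of triples with $\delta\to0$, $\min_xp(x)\ge\gamma$ and $\min(|\cU|,|\cV|)\le n-1$, for which $F\ge T(p)-\gamma'\Delta$. Applying Fact \ref{fa:red} to the larger auxiliary, we may also assume that $|\cU|,|\cV|\le n$ and $X=f(U,V)$. Pass to a subsequence on which the alphabets and $f$ are fixed and $p(u,v)$ converges. Claims \ref{cl:exp} and \ref{cl:ach} give
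\[
\frac{I(U;V|Y)}{\Delta}+\sum_{(x,y)\in E}\big(p(x)-G_{xy}\big)\le\gamma'+o(1).
\]
Every term on the left is nonnegative. Since $\Delta=o(\delta)$, condition \eqref{eq:small} holds. Also $\liminf G_{xy}\ge\gamma-\gamma'>0$ for every arc.

Suppose $A_x\subseteq A_y$ for some $(x,y)\in E_1$. For $u\in A_x$, the probability $p_{UX}(u,y)$ has a positive limit, so $u$ contributes $o(1)$ to $G_{xy}$. For $u\notin A_x$, the contribution is at most $p_{UX}(u,x)$, which tends to zero. This contradicts $\liminf G_{xy}>0$. In the same way $B_0\not\subseteq B_1$. Claim \ref{cl:tab} now gives $|\cU|,|\cV|\ge n$, a contradiction.

For the second assertion, data processing shows that every triple satisfies
\[
F\le I(U;X)+I(V;X)-I(U;V)=I(U,V;X)-I(U;V|X)\le H(X).
\]
Taking $U=X$ uniform and $V$ constant shows that $M\to\log n$ as $\delta\to0$. So for small $\delta$, every triple attaining $M$ has $\min_xp(x)\ge1/(2n)$. Such a triple attains $T(p)$, and the first assertion with $\gamma=1/(2n)$ gives $|\cU|,|\cV|\ge n$. \qed

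\begin{remark}
Each principal $2\times2$ block of \eqref{eq:table} has three equal entries, so it is an AND map up to relabeling. This is consistent with \cite[Theorem 2]{gna}, which for positive channels excludes an input that fills both an entire row and an entire column. The construction has no binary analogue, because the arcs $0\to1$ and $1\to0$ would assign different inputs to the same off-diagonal cells.
\end{remark}

\subsection{Case 2: $|\cX|=|\cY_1|=3$ and $|\cY_2|=2$}

\begin{claim}\label{cl:32}
For all sufficiently small $\delta$, the following channel requires $(3,2)$:
\[
q_1=\begin{pmatrix}1-\delta&\delta&0\\0&1&0\\3\delta&0&1-3\delta\end{pmatrix},\qquad
q_2=\begin{pmatrix}1-3\delta&3\delta\\0&1\\0&1\end{pmatrix}.
\]
\end{claim}

\begin{proof}
Number the inputs and outputs from $0$. As functions of $u$ or $v$,
\[
\alpha(0)=r_0^{1-\delta}r_1^{\delta},\quad\alpha(1)=r_1,\quad\alpha(2)=r_2^{1-3\delta}r_0^{3\delta},\qquad
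\beta(0)=s_0^{1-3\delta}s_1^{3\delta},\quad\beta(1)=\beta(2)=s_1.
\]
Take $\cU=\{1,2\}$, $\cV=\{0,1\}$ and the table
\begin{equation}\label{eq:22}
f(u,0)=0,\qquad f(u,1)=u.
\end{equation}
The choice $r_0=(\frac12,\frac12)$, $r_1=(1-\delta,\delta)$, $r_2=(0,1)$, $s_0=(1,0)$, $s_1=(\delta,1-\delta)$ gives $Z_0=1-\frac72\delta L+O(\delta)$ and $Z_1,Z_2=1-O(\delta)$. Hence
\begin{equation}\label{eq:low}
e^M\ge3-\tfrac72\delta L-O(\delta).
\end{equation}

\emph{$V$ cannot be constant.} If it is, then $F\le I(X;Y_1)\le\max_xD(q_1(\cdot|x)\|\pi)$ for any distribution $\pi$. Let $h_x=H(Y_1|X=x)$ and take $\pi(y)\propto e^{-h_y}$. Each divergence equals $\log\sum_ye^{-h_y}+O(\delta^2L)$. So $e^F\le3-4\delta L+O(\delta)<e^M$.

\emph{$U$ cannot be binary.} Suppose $M$ is attained with $|\cU|\le2$. By Fact \ref{fa:phi}, allowing unused letters, there is a pair $(r,s)$ with $|\cU|=|\cV|=2$ and $\Phi=e^M$. Let $f$ be a best table. By \eqref{eq:low},
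\begin{equation}\label{eq:def}
\sum_x(1-Z_x)\le\tfrac72\delta L+O(\delta).
\end{equation}
In particular each $Z_x$ is $1-O(\delta L)$. We will use that $0\le t=O(\delta L)$ implies $t^{c\delta}\le1-(c-o(1))\delta L$ for fixed $c>0$.

Label the columns $0,1$ so that $s_1(1)\ge\frac12$. Inputs $1$ and $2$ both occur in column $1$, since otherwise $Z_1$ or $Z_2$ is at most $\frac12$. Label the rows $1,2$ so that $f(u,1)=u$. Input $0$ must then occur in column $0$, and only there. So one of the inputs $x\in\{1,2\}$ is absent from column $0$, and it has $Z_x\le s_1(1)$. Thus $\zeta:=s_1(0)=O(\delta L)$. There are two ways in which $f$ could differ from \eqref{eq:22}.
\begin{itemize}
\item If $f(2,0)\ne0$, then $f(1,0)=0$. Input $0$ occurs only in row $1$, and input $2$ only in row $2$. From $Z_0\le r_0(1)^{1-\delta}$ we get $r_0(2)=O(\delta L)$. Since $Z_2\le r_0(2)^{3\delta}$ and $Z_0\le\zeta^{3\delta}$, the left side of \eqref{eq:def} is at least $(6-o(1))\delta L$.
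\item If $f(1,0)\ne0$, then $f(2,0)=0$. Input $0$ occurs only in row $2$, and input $1$ only in row $1$. From $Z_1\le r_1(1)$ we get $r_1(2)=O(\delta L)$. Then $Z_0\le r_1(2)^{\delta}\zeta^{3\delta}\le1-(4-o(1))\delta L$.
\end{itemize}
Both contradict \eqref{eq:def}, so $f$ is the table \eqref{eq:22}.

With everything else fixed, $Z_0$ is proportional to $\zeta^{3\delta}$ and $Z_1+Z_2$ to $1-\zeta$. Their sum is maximal at our $\zeta$, which lies in $(0,1)$ because all $Z_x$ are positive. Hence $3\delta Z_0/\zeta=(Z_1+Z_2)/(1-\zeta)$, and so $\zeta=(\frac32+o(1))\delta$.

Now add a third row with input $1$ in both cells, and move a fraction $t$ of the mass $r_1(1)$ to this row. The total weight of the cells $(1,1)$ and $(3,1)$ does not change, and row $2$ is unaffected. Cell $(3,0)$ has weight $t\,r_1(1)\zeta$. The weight of cell $(1,0)$, which is at most $1$, is multiplied by $(1-t)^\delta$. Since $r_1(1)\ge Z_1=1-o(1)$, the right derivative of $\sum_xZ_x$ at $t=0$ is at least
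\[
r_1(1)\zeta-\delta=(\tfrac12+o(1))\delta>0.
\]
This gives $\Phi>e^M$ for small $t>0$, which is impossible.
\end{proof}

Theorem \ref{th:main} follows from Corollary \ref{co:red}, Theorem \ref{th:cyc} and Claim \ref{cl:32}.

\section{Sum-rate loss on a five-letter channel}\label{sec:pent}

The two receivers of the cyclic channel are almost identical, and the cost of a missing letter is of lower order than $\log n-M$. With five letters this cost can dominate. Let all three alphabets be $\mathbb Z_5$. For $i=1,2$ let $Y_i=X+i$ with probability $\delta$, and $Y_i=X$ otherwise. Each receiver sees a copy of Shannon's pentagon channel \cite{sha56}, and the two pentagons are complementary.

\begin{theorem}\label{th:pent}
On this channel $\log5-M=O(\delta\log L)$ as $\delta\to0$. For all sufficiently small $\delta$, every triple with $\min(|\cU|,|\cV|)\le4$ has $\log5-F\ge\delta L/100$.
\end{theorem}

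\begin{proof}
Let $\cU=\cV=\mathbb Z_5$ and $\eta=1/L$. Let $r_y$ put masses $1-\eta-\delta,\ \eta,\ \delta$ on $y,\ y-1,\ y-2$, and let $s_z$ put the same masses on $z,\ z-2,\ z-4$. Then
\[
\alpha_x(x)+\alpha_{x-1}(x)\ge(1-\eta-\delta)\eta^\delta+\eta\,\delta^\delta\ge1-\delta(\log L+2),
\]
and the same bound holds for $\beta_x(x)+\beta_{x-2}(x)$. The five rectangles $\{x,x-1\}\times\{x,x-2\}$ are disjoint: two of them share a row only if their indices differ by $\pm1$, and a column only if they differ by $\pm2$. So $e^M\ge5(1-\delta(\log L+2))^2$. Since also $M\le\log5$, the first statement follows.

For the second statement, Facts \ref{fa:red} and \ref{fa:phi} reduce the task to showing that $\Phi<5-\delta L/20$ when both auxiliary alphabets have at most five letters and one has at most four. Suppose not, and let $f$ be a best table. Then $Z_x\ge1-\delta L/20$ for all $x$. By AM--GM,
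\[
\alpha_u(x)\le(1-\delta)r_x(u)+\delta r_{x+1}(u),\qquad\beta_v(x)\le(1-\delta)s_x(v)+\delta s_{x+2}(v).
\]
So $Z_x\le\sum_{f(u,v)=x}r_x(u)s_x(v)+2\delta$, and therefore
\begin{equation}\label{eq:off}
r_x(u)s_x(v)\le\delta L/20+2\delta\qquad\text{whenever }f(u,v)\ne x.
\end{equation}

Choose $u_x$ with $r_x(u_x)\ge\frac15$. If $r_{x+1}(u_x)<\delta^{1/3}$, then $\alpha_{u_x}(x)\le r_x(u_x)(5\delta^{1/3})^\delta$. Using AM--GM in the other rows, we would get
\[
Z_x\le\sum_u\alpha_u(x)\le1+\delta-(\tfrac1{15}-o(1))\delta L<1-\delta L/20.
\]
Hence $r_y(u_x)\ge\delta^{1/3}$ for $y\in\{x,x+1\}$. In the same way there are columns $v_x$ with $s_y(v_x)\ge\delta^{1/3}$ for $y\in\{x,x+2\}$.

Either two of the $u_x$ coincide or two of the $v_x$ do. That row or column then satisfies the bound just proved for at least three values of $y$. Any three elements of $\mathbb Z_5$ contain both a pair of the form $\{x,x+1\}$ and a pair of the form $\{x,x+2\}$. So in either case some cell $(u,v)$ has $r_y(u)s_y(v)\ge\delta^{2/3}$ for two different values of $y$. One of them differs from $f(u,v)$, which contradicts \eqref{eq:off} for small $\delta$.
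\end{proof}

\section*{Conclusion}

Read as a cardinality bound, the binary inequality \eqref{eq:jn} has no extension to larger input alphabets. For every $|\cX|\ge3$, both parts of Bound \ref{bd:card} are tight for $U$ and $V$ simultaneously. In particular, the two entropy terms in \eqref{eq:dual} cannot be dropped from the theorem of \cite{agn}. These results concern $T$ and the sum-rate without superposition; they do not affect the smaller alphabets that suffice for Marton's full bound. Our main examples have very low noise, and we have not computed how small $\delta$ must be. It would be interesting to know how many bits the restriction \eqref{eq:sum} can cost as $|\cX|$ grows.

\end{document}
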